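# Additive approximation algorithms for low-degree subgraphs: matroid constraints and higher connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give polynomial-time algorithms for two low-degree network design problems in undirected graphs without edge costs. In both, the connectivity requirement is a proper function given by an oracle.

In the first problem the function is 0/1-valued, and the degree bound at each node is replaced by an arbitrary matroid on its incident edges, also given by an oracle. If some feasible network is independent at every node, we find a feasible network whose edges at each node become independent after at most *two* deletions. For Steiner trees and spanning trees *one* deletion suffices, which is optimal unless P = NP. The previous guarantee for such constraints was eight, for spanning trees only.

In the second problem the degree bounds are ordinary ones and the function takes integer values up to $k$. Whenever the standard linear relaxation is feasible, we find a network that exceeds each bound by at most $\min\{2k+1,\,k+4\}$. The best published additive term is $3k$, and the relaxation has additive gap at least $k$.

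## 1 Introduction

A switch in a communication network can serve only a limited number of lines, and this limit is often more detailed than a single number. The switch may have a quota for each kind of line, the quotas may be nested, or each line may be compatible with only some of the ports. In all these cases the sets of lines that the switch can serve form a matroid. The network may also have to survive failures, and so need several lines across a cut. This paper studies how little the switches must be overloaded in each situation.

Our starting point is a theorem of Klein, Krishnan, Raghavachari and Ravi [11]. For a 0/1 proper function on an $n$-node graph, they find in time $n^{O(\log_{1+\epsilon}n)}$ a feasible network of degree at most $(1+\epsilon)\Delta^*+O(\log_{1+\epsilon}n)$, where $\Delta^*$ is the optimum. They suggest that requirements up to $k$ might be handled at the price of a factor $k$. We extend their problem in two directions and obtain purely additive guarantees in polynomial time.

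- **Matroid constraints, 0/1 requirements.** Each node has a matroid on its incident edges. If the instance is feasible, we violate each matroid constraint by at most two edges (Theorem 3.8), and by at most one edge for Steiner trees (Theorem 3.9). The violation is a total for the node, however many quotas its matroid encodes. Uniform matroids give degree $\Delta^*+2$ for the problem of [11].

- **Ordinary degree bounds, requirements up to $k$.** If the instance is feasible, we exceed each bound by at most $\min\{2k+1,k+4\}$ (Theorem 4.1). This improves the additive term $3k$ of Lau and Zhou [15] for every $k\ge2$.

Neither result controls edge costs. We also do not settle whether violation one is achievable for all 0/1 proper functions.

Section 2 reviews earlier results and the ideas we borrow. Section 3 treats matroid constraints, and Section 4 treats higher connectivity.

## 2 Previous Work

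**Minimum-degree trees:** Fürer and Raghavachari [4] find spanning trees and Steiner trees of degree $\Delta^*+1$. Singh and Lau [18] achieve the same violation for spanning trees at optimal cost. For directed spanning trees, Bansal, Khandekar and Nagarajan [2] obtain violation two. The search in Section 3.3.2 adapts the cycle-shrinking search of [4], in a form that joins the trees of a forest (see also [3]).

**Matroid degree constraints:** This model is due to Zenklusen [19]. He finds a spanning tree of at most the optimal cost that violates each constraint by at most eight edges. We know of no earlier additive guarantee in this model for Steiner trees or for general proper functions.

**General connectivity requirements:** Proper functions come from Goemans and Williamson [7]. Lau, Naor, Salavatipour and Singh [13] added degree bounds to Jain's iterative rounding method [10]. Lau and Singh [14] obtained violation three for Steiner forests and $6k+3$ for requirements up to $k$. They also showed that the standard relaxation has additive gap $\Omega(k)$. Following Louis and Vishnoi [16], Lau and Zhou [15] obtained degree $\min\{b(v)+3k,\,2b(v)+2\}$ at a node with bound $b(v)$. These algorithms also approximate the cost within a factor of two. For $k$-edge-connected spanning subgraphs, Kumar and Swamy [12] obtain constant violation by giving up some connectivity.

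The first phase of our algorithm in Section 4 follows the iterative relaxation scheme of [13, 14], with a new rule that sets aside certain half-integral cycles. The second phase rounds those cycles using a balanced orientation. Such orientations were used to find low-degree subgraphs with uniform connectivity by Bang-Jensen, Thomassé and Yeo [1] and by Hasanvand [9].

## 3 The Constrained Forest Problem with Matroid Constraints

### 3.1 Formulation

Let $G=(V,E)$ be an undirected graph. Write $\Gamma(S)$ for the set of edges with exactly one end in $S$, and put $x(F)=\sum_{e\in F}x_e$. A function $f:2^V\to\mathbb Z_{\ge0}$ is *proper* if

- $f(\emptyset)=0$;
- $f(S)=f(V-S)$ for all $S$; and
- $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A$ and $B$.

An *$f$-join* is an edge set $F$ with $|F\cap\Gamma(S)|\ge f(S)$ for all $S$. In this section $f$ is 0/1-valued. By the third property, a spanning forest is an $f$-join if $f$ vanishes on each of its components.

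Each node $v$ has a matroid $M_v$ on $\Gamma(v)$, with rank function $r_v$. The *excess* of an edge set $F$ at $v$ is
$$\mathrm{ex}_v(F)=|F\cap\Gamma(v)|-r_v(F\cap\Gamma(v)).$$
This is the least number of edges whose deletion makes $F\cap\Gamma(v)$ independent. An $f$-join of excess zero everywhere gives a solution of

$$
\begin{array}{rcll}
x(\Gamma(S))&\ge& f(S)&\forall\, S\subseteq V,\\
x(A)&\le& r_v(A)&\forall\, v\in V,\ A\subseteq\Gamma(v),\\
x_e&\ge&0&\forall\, e\in E.
\end{array}\qquad\text{(LP1)}
$$

Given oracles for $f$ and the matroids, both families of constraints can be separated in polynomial time [5, 8]. Hence (LP1) can be solved by the ellipsoid method [8].

### 3.2 Preliminaries: admissible sets, cells and cores

Fix $\alpha\in\{1,2\}$. An edge set is *admissible at $v$* if its excess at $v$ is at most $\alpha$. When $\alpha=1$ we assume that the matroids have no loops. In either case, a single edge has excess less than $\alpha$, and any two edges are admissible.

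**Lemma 3.1** *Suppose that $L\subseteq\Gamma(v)$ is admissible at $v$ and $L+e$ is not.*

1. *We have $\mathrm{ex}_v(L)=\alpha$, and $L$ spans $e$ in $M_v$.*
2. *Suppose that $L'\subseteq L$ and $L'+e$ is admissible. Then there is $g\in L-L'$ such that $I-g+e$ is admissible for every admissible $I$ with $L\subseteq I\subseteq\Gamma(v)$.*

**Proof:** Adding an edge raises the excess by one if the edge is spanned, and leaves it unchanged otherwise. This gives the first part.

The admissible subsets of $\Gamma(v)$ form a matroid, namely the union of $M_v$ with a uniform matroid. In it, $L+e$ contains a unique circuit, which is also the unique circuit of $I+e$. This circuit is not contained in $L'+e$, so it has an element $g\in L-L'$. □

The algorithm is given a family of node sets called *cells*, each inducing a connected subgraph of $G$. For general proper functions we take $\alpha=2$ and fix a solution $x$ of (LP1). The cells are then the nonempty connected sets $C$ with
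$$x(\Gamma(C))<1.$$
A different choice is made for Steiner trees in Section 3.4.

**Definition 3.2** *Let $K\subseteq V$ and $Q\subseteq\Gamma(K)$. A* $Q$-core *of $K$ consists of a tree $T$ in $G[K]$ with at least one node, and a partition of $K-V(T)$ into cells. The tree must contain the end in $K$ of every edge of $Q$, and $E(T)\cup Q$ must be admissible at every node of $K$.*

To *cross* a cell means to compute a $Q$-core of it for a given set $Q$ of two edges.

### 3.3 The algorithm and its analysis

#### 3.3.1 Overview

We compute a core of a cell by starting with isolated nodes and reducing the number of trees one at a time. To make room at a node, the algorithm may cut off a piece of a tree and leave it as a cell, to be connected internally later. A subsequent step may need to pass through that cell, and it then rebuilds the cell recursively.

The main difficulty is to keep this recursion polynomial. We show that the more trees there are, the more pieces are available for cutting off. It is therefore enough to cut off small pieces.

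#### 3.3.2 An improvement step

This subsection applies to either value of $\alpha$. Fix a set $K$ and a set $Q\subseteq\Gamma(K)$, whose edges we call *stubs*. A *state* is a partition of $K$ into cells and the trees of a forest $F$. Every stub must end in a tree, and $F\cup Q$ must be admissible at every node of $K$.

An improvement step is a search that maintains disjoint node sets called *blocks*. Initially each tree node is a block by itself, and the cells of the state lie outside all blocks. We use the following terms.

- An edge is *locked* if it is a stub, or is an edge of $F$ joining two different blocks. We write $L(B)$ for the locked edges leaving block $B$, and $L_v$ for those at node $v$.
- A node $v$ is *saturated* if $\mathrm{ex}_v(L_v)=\alpha$. Such a node has at least two locked edges.
- An edge $e\notin F\cup Q$ is *free at* its end $v$ if $L_v+e$ is admissible at $v$.
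- A block is *disposable* if it is a cell and its size is within a limit specified for the search.

The search applies the following four operations in any order. They change the blocks but not the state.

- **Grow.** An edge joins a block to a cell of the state lying outside all blocks, and is free at its end in the block. Add the cell to the block.
- **Shrink.** An edge outside $F$ joins two different blocks of the same tree and is free at both ends. Unite all blocks on the tree path between them.
- **Merge.** An edge of $F$ joins two different blocks and has no saturated end. Unite the two blocks.
- **Release.** A disposable block has exactly one locked edge, and this edge belongs to $F$. Unite the block with the block at the other end of the edge.

Every block induces a connected subgraph of $G$. Its tree nodes form a subtree of $F$, and its other nodes form a union of cells. Thus the state provides an $L(B)$-core of each block $B$, which we call its *standard core*.

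**Lemma 3.3** *At any time in the search, let $B$ be a block, and let $e\in\Gamma(B)-L(B)$ be free at its end $v\in B$. Then an $(L(B)+e)$-core of $B$ can be computed by crossing each cell of the state inside $B$ at most once, with polynomial additional work.*

**Proof:** We use induction on the formation of $B$. For an initial block the claim is the definition of a free edge. Otherwise consider the operation that formed $B$.

Suppose that $v$ already belonged to a block $B'$ and that $e$ was already free at $v$. Apply induction to $B'$ and $e$. Take the standard cores of the other blocks being united, and keep the edges of $F$ between these blocks. A cell added by Grow remains a cell. This gives the required core. It covers every Merge, because the ends of the unlocked edge were not saturated. Three cases remain.

*Grow added a cell $C$ to $B'$ through an edge $e'$, and $v\in C$.* Apply induction to $B'$ and $e'$, cross $C$ with the edges $e'$ and $e$, and join the two trees by $e'$.

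*Release united a disposable block $B_0$ with $B'$ across $g$, and $e$ was not free before.* Then $v$ is an end of $g$. It is the end in $B'$, since $B_0$ had only one locked edge and any two edges are admissible. Take the standard core of $B'$, omit $g$, and declare $B_0$ a cell. Lemma 3.1 shows that exchanging $g$ for $e$ preserves admissibility at $v$.

*Shrink united the path of blocks $B_0,\dots,B_m$ using an edge $e'$, and $e$ was not free before.* Apply induction to $B_0$ and $B_m$, both with the edge $e'$, and take the standard cores of the other blocks. Add $e'$ and the $m$ edges of $F$ between consecutive blocks. The result is connected and has exactly one cycle, which contains all these added edges. Together with $L(B)$, it is admissible throughout $B$ and contains every edge previously locked at $v$.

Apply Lemma 3.1 to the old and new sets of locked edges at $v$. It gives a path edge $g$ at $v$ that can be exchanged for $e$. Deleting $g$ breaks the cycle and gives the required core.

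In every case the inductive calls concern disjoint blocks. This proves the bound on the work. □

The search ends successfully as soon as one of the following operations is possible.

- **Join.** An edge $e$ joins blocks of different trees and is free at both ends. Replace the standard cores of the two blocks by those of Lemma 3.3, and add $e$ to $F$.
- **Retire.** A disposable block has no locked edge. Delete its tree and declare the block a cell.

Either operation produces a state with exactly one tree fewer. Each cell of the new state is a subset of an old cell or is a block that was disposable.

The search *stalls* if none of the six operations applies.

**Lemma 3.4** *If the search stalls, every edge of $G[K]$ that leaves a block has a saturated end $v$ at which it is spanned by $L_v$ in $M_v$.*

**Proof:** An edge of $F$ has this property because Merge does not apply. Any other such edge fails to be free at an end lying in a block, because Grow, Shrink and Join do not apply. The claim then follows from Lemma 3.1. □

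#### 3.3.3 The algorithm

For the rest of Section 3.3, let $\alpha=2$ and let the cells be defined by $x$. The following procedure computes a $Q$-core of a cell $K$, where $|Q|$ is zero or two.

**Procedure CORE$(K,Q)$**

1. Start with the state in which every node of $K$ is a tree by itself.
2. While there are $p\ge2$ trees, perform an improvement step with size limit $|K|/(p-1)$. Cross cells by calling CORE recursively.
3. Return the remaining tree and the cells.

The main algorithm keeps a list of cells, initially the connected components of $G$. It repeatedly removes a cell $K$ from the list and calls CORE$(K,\emptyset)$. The returned tree is added to the output, and the returned cells are put on the list.

#### 3.3.4 Termination

Each search performs $O(|K|)$ operations, so it remains to count the recursive calls.

**Lemma 3.5** *A call to CORE on a cell with $s$ nodes generates at most $s^3$ calls, including itself.*

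**Proof:** We use induction on $s$, the case $s=1$ being immediate. Consider the step that begins with $p$ trees. Every cell present is contained in a block that was disposable at an earlier step, when there were at least $p+1$ trees. It therefore has at most $s/p$ nodes.

The cells crossed in this step are disjoint. By induction they generate at most $\sum_C|C|^3\le s(s/p)^2$ calls. For $s\ge2$ the total is at most
$$1+s^3\sum_{p\ge2}p^{-2}\ \le\ 1+0.65\,s^3\ \le\ s^3.\qquad\square$$

Each call made by the main algorithm adds at least one node to the output. The total running time is therefore polynomial.

#### 3.3.5 Performance guarantee

We must show that the search never stalls. Call a block an *end block* if it has no stub and at most one locked edge. End blocks contain no saturated node. Put
$$\sigma=\sum_{v\text{ saturated}}r_v(L_v)=\sum_{v\text{ saturated}}(|L_v|-2).$$

**Claim 3.6** *If a search in CORE stalls with $p\ge2$ trees, there are at least $\sigma+p-1$ end blocks.*

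**Proof:** Consider a tree with $j$ stubs whose nodes contribute $\sigma'$ to $\sigma$.

Suppose it has at least two blocks. Contract the blocks and attach each stub as a pendant edge. The resulting tree has $2+\sum_B(|L(B)|-2)$ leaves, where the sum is over the blocks with $|L(B)|\ge2$. This is at least $2+\sigma'$. All but $j$ of the leaves are end blocks, so the tree has at least $\sigma'+2-j$ end blocks.

If the tree has only one block, then $\sigma'=0$, and it has an end block exactly when $j=0$.

The claim follows at once unless the two stubs belong to different trees. In that case the count is at least $\sigma+p-2$, and it is at least one larger if some tree has two or more blocks. Such a tree must exist. Otherwise no node has two locked edges, so none is saturated. As $G[K]$ is connected and $p\ge2$, this contradicts Lemma 3.4. □

**Lemma 3.7** *No search in CORE stalls.*

**Proof:** Suppose one does. By Lemma 3.4, an edge of $G[K]$ that leaves an end block has its other end at a saturated node $v$, and is spanned there by $L_v$. In particular, it leaves only one end block. By (LP1), the edges spanned by $L_v$ have total $x$-value at most $r_v(L_v)$. Hence
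$$\sum_{B\text{ end block}}x(\Gamma(B))\ \le\ \sigma+x(\Gamma(K))\ <\ \sigma+1.$$
So at most $\sigma$ end blocks have $x(\Gamma(B))\ge1$.

By Claim 3.6, at least $p-1$ end blocks are cells. They are disjoint, so one of them has at most $|K|/(p-1)$ nodes and is disposable. Release or Retire applies to it, a contradiction. □

### 3.4 The rounding theorem and an application to Steiner trees

**Theorem 3.8** *Let $f$ be a 0/1 proper function, and let each node $v$ have a matroid $M_v$ on $\Gamma(v)$, all given by oracles. If (LP1) is feasible, then an $f$-join with excess at most two at every node can be found in polynomial time.*

**Proof:** By Lemmas 3.5 and 3.7, the algorithm outputs in polynomial time a spanning forest of excess at most two everywhere.

The node set $S$ of any of its trees is obtained from a cell $K$ by removing disjoint cells $C_1,\dots,C_m$. Every cell $C$ has $f(C)\le x(\Gamma(C))<1$. Thus $V-S$ is the disjoint union of the sets $V-K,C_1,\dots,C_m$, on each of which $f$ vanishes. It follows that $f(S)=f(V-S)=0$, so the forest is an $f$-join. □

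The constant two is best possible relative to (LP1), by an example from [13]. Take a cubic 3-edge-connected graph without a Hamiltonian path, require a spanning tree, and give every node degree bound one. Then $x\equiv1/3$ is feasible, but every spanning tree has a node of degree three.

For Steiner trees we can compare with an integral solution and save a unit.

**Theorem 3.9** *Let a nonempty set of terminals and matroids $M_v$ be given, the latter by oracles. If some tree containing the terminals has excess zero everywhere, then a tree containing the terminals with excess at most one everywhere can be found in polynomial time.*

**Proof:** Let $T^*$ be the promised tree. Delete every edge that is a loop in the matroid at either end; none of these belongs to $T^*$.

Take $\alpha=1$, $K=V$ and $Q=\emptyset$. Let the cells be the connected sets without terminals, and impose no size limit. To cross a cell, take a path between the ends of the two given edges and make each unused node a cell. Start with each terminal as a tree and each other node as a cell. Every tree will always contain a terminal, and every terminal will lie in a tree. It suffices to show that a search with $p\ge2$ trees cannot stall.

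Suppose it stalls with $\ell$ end blocks. Each contains a terminal, since otherwise Release would apply. Let $\mathcal Y$ be the set of blocks containing a saturated node. For $B\in\mathcal Y$, let $\rho(B)$ be the sum of $r_v(L_v)=|L_v|-1$ over its saturated nodes. Then $\rho(B)\ge1$ and $|L(B)|\ge\rho(B)+1$. Counting leaves as in Claim 3.6 gives
$$\ell\ \ge\ p+\sum_{B\in\mathcal Y}(\rho(B)-1).$$

Let $\mathcal Y^*\subseteq\mathcal Y$ consist of the blocks met by $T^*$. Since $T^*$ also meets every end block, at least $\ell+|\mathcal Y^*|-1$ of its edges leave a block. By Lemma 3.4 and the independence of $T^*$ at each node, there are at most $\sum_{B\in\mathcal Y^*}\rho(B)$ such edges. Hence
$$\ell\ \le\ 1+\sum_{B\in\mathcal Y^*}(\rho(B)-1),$$
contradicting $p\ge2$. □

Excess zero would solve the Hamiltonian path problem, so Theorem 3.9 is optimal unless P = NP.

## 4 Minimum-Degree Subgraphs with Higher Connectivity

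We now let $f$ be an integer-valued proper function with maximum value $k\ge1$, and give each node an integer bound $b(v)$. Each edge of $G$ may be used at most once. The relaxation is
$$x(\Gamma(S))\ge f(S)\ \ \forall S,\qquad x(\Gamma(v))\le b(v)\ \ \forall v,\qquad 0\le x\le1.\qquad\text{(LP2)}$$

**Theorem 4.1** *Let $f$ be a proper function with maximum value $k\ge1$, given by an oracle. If (LP2) is feasible, then an $f$-join with degree at most $b(v)+\min\{2k+1,\,k+4\}$ at every node $v$ can be found in polynomial time.*

Using the least uniform integer bound for which (LP2) is feasible gives degree at most $\Delta^*+\min\{2k+1,k+4\}$.

### 4.1 Preliminaries

A set $S$ is *tight* if $x(\Gamma(S))=f(S)$. Proper functions are weakly supermodular [6]:
$$f(S)+f(P)\le\max\{f(S\cap P)+f(S\cup P),\ f(S-P)+f(P-S)\}.$$
By symmetry, we can make the first alternative hold by replacing $S$ with its complement if necessary. Put $\mathrm{sl}(S)=x(\Gamma(S))-f(S)$. For any $x\ge0$ and any tight $P$, submodularity of cuts then gives
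$$\mathrm{sl}(S)\ \ge\ \mathrm{sl}(S\cap P)+\mathrm{sl}(S\cup P).\tag{1}$$

We also need a decomposition of balanced digraphs, those in which each node has equal in-degree and out-degree. In the next lemma a path may end where it starts, and arcs crossing a set are counted in both directions.

**Lemma 4.2** *The arcs of a balanced digraph can be partitioned in polynomial time into directed paths $Q_1,Q_2,\dots$ with the properties below. Here $Q_j$ runs from $a_j$ to $z_j$, and $Q'_j$ is the cycle obtained by moving the tail of its first arc from $a_j$ to $z_j$.*

1. *Each node is an interior node of at most $k$ paths.*
2. *Every set separating $a_j$ from $z_j$ is crossed by at least $2k$ arcs of $Q'_1,\dots,Q'_{j-1}$.*

**Proof:** We construct the paths in order. Let $\lambda$ denote undirected local edge-connectivity in the union of the cycles constructed so far, with $\lambda(v,v)=\infty$. Let $t(v)$ count the paths so far having $v$ as an interior node.

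Keep a root $r$, initially arbitrary, and put $R=\{v:\lambda(v,r)\ge2k\}$. We maintain three conditions:

- $t(v)\le k$ for every node $v$;
- the unused arcs are balanced at every node outside $R$; and
- $\lambda(v,r)\ge2t(v)$ for every node $v$ incident with an unused arc.

Suppose an unused arc has its tail $a$ in $R$. Starting with it, follow unused arcs until a node $z\in R$ is reached. Balance outside $R$ makes this possible. Remove closed subwalks from the interior to obtain the next path. Property 2 holds because $a,z\in R$.

An interior node $v$ has $2t(v)\le\lambda(v,r)<2k$, so $t(v)+1\le k$. Consider a set separating $v$ from $r$. If it separates $z$ from $r$, it is already crossed $2k$ times. Otherwise it separates $v$ from $z$, and the new cycle crosses it at least twice. In both cases it is now crossed at least $2(t(v)+1)$ times. The conditions are preserved.

Suppose instead that unused arcs remain, but none has its tail in $R$. By balance, none has its head in $R$ either, so the unused arcs are balanced everywhere. Choose a new root $r'$ maximizing $t$ among the nodes incident with unused arcs. For any such node $v$,
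$$\lambda(v,r')\ge\min\{\lambda(v,r),\lambda(r,r')\}\ge2t(v).$$
The conditions hold again, and another path can be started at $r'$. □

### 4.2 The algorithm and its time-complexity

The algorithm has a parameter $\gamma$. We take $\gamma=2k+1$ if $k\le3$, and $\gamma=4$ otherwise.

**First phase.** We maintain a set $A$ of *active* edges, initially $E$, and a set $T$ of *constrained* nodes, initially $V$. Every other edge has a fixed value in $\{0,\frac12,1\}$. The current program is (LP2) with these values fixed and with degree constraints only on $T$. The *load* of a node is the sum of the fixed values at it plus its number of active edges.

**Definition 4.3** *A* link *consists of two active edges $up$ and $qv$ of value $\frac12$, with $u,v\in T$, and a tight set $P\subseteq V-T$ that contains $p$ and $q$ and contains no end of any other active edge. We call $u,v$ its* ends*, $P$ its* pocket*, and the pair $pq$ its* jump*. We allow $p=q$.*

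While $A\ne\emptyset$, compute an extreme point $x$ of the current program and apply the first available rule.

1. If an active edge has value 0 or 1, fix it at that value.
2. If an active edge has no end in $T$, fix it at 1.
3. If $v\in T$ has load at most $b(v)+\gamma$, remove it from $T$.
4. If $\gamma=4$, find links with disjoint pockets whose pairs of ends form a cycle, possibly of length two. *Freeze* these links by fixing their edges at $\frac12$.

Each rule preserves feasibility and decreases $|A|+|T|$. Lemma 4.7 below shows that some rule can always be applied in polynomial time. If $\gamma=2k+1$, nothing is frozen and we output the edges of value 1. They form an $f$-join with degrees at most $b(v)+2k+1$.

**Second phase** (for $\gamma=4$). Orient each frozen cycle, and regard each link as an arc between its ends. Apply Lemma 4.2 to this balanced digraph. For each path $Q_j$, discard the edge at the end $a_j$ of its first link. Output the set $H$ of all remaining edges of value $\frac12$ or 1.

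### 4.3 Performance guarantee

Number the frozen links in order of freezing, and write $u_i,p_i,q_i,v_i,P_i$ for the data of link $i$. Let $J(S)$ be the number of frozen links whose jump is separated by $S$. The rules imply the following facts.

- **(F1)** All edges with an end in $P_i$ are fixed, so $P_i$ remains tight.
- **(F2)** For $h>i$, none of $u_h,p_h,q_h,v_h$ lies in $P_i$.
- **(F3)** The frozen edges and the jumps together form closed walks, so they cross every set an even number of times.

The next inequality has the form of the one in Nash-Williams's odd-vertex pairing theorem [17].

**Lemma 4.4** *Every solution $x$ of the current program satisfies $\mathrm{sl}(S)\ge J(S)/2$ for all $S$.*

**Proof:** Let $J_i$ count only the first $i$ links. We prove $\mathrm{sl}\ge J_i/2$ by induction on $i$; the case $i=0$ is feasibility. For the inductive step we may assume that $S$ separates $p_i$ from $q_i$ and satisfies (1) with $P=P_i$.

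Since $P_i$ is tight, induction gives $J_{i-1}(P_i)=0$. With $X=S\cap P_i$, we therefore have
$$J_{i-1}(S)=J_{i-1}(X)+J_{i-1}(S\cup P_i).$$
By (F1) and (F3), $\mathrm{sl}(X)-J(X)/2$ is an integer. By (F2), $J(X)=J_{i-1}(X)+1$, so by induction this integer is at least $-\frac12$. It is therefore nonnegative. Now (1) gives
$$\mathrm{sl}(S)\ \ge\ \frac{J_{i-1}(X)+1}{2}+\frac{J_{i-1}(S\cup P_i)}{2}\ =\ \frac{J_i(S)}2.\qquad\square$$

In particular, a tight set separates no jump. By (F3), the active edges leaving it have integral total value. The same is true at a tight degree constraint, because each node of $T$ has an even number of frozen edges.

Now suppose that $A\ne\emptyset$ and that Rules 1–3 do not apply. All active values are strictly between 0 and 1, and every active edge has an end in $T$. For $v\in T$, put
$$D(v)=\sum_{e\in A\cap\Gamma(v)}(1-x_e).$$
This is the load of $v$ minus $x(\Gamma(v))$. The load is an integer exceeding $b(v)+\gamma$, so
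$$D(v)\ge\gamma+1\qquad\text{for all }v\in T.\tag{2}$$

Let $\chi(S)$ be the incidence vector of $A\cap\Gamma(S)$. We use the standard description of extreme points [10, 13]: *there is a laminar family $\mathcal L$ of $|A|$ sets with linearly independent vectors $\chi(S)$, each member being a tight set or a singleton of $T$ whose degree constraint is tight.*

Such a family can be found in polynomial time. Given a smaller family, perturb $x$ slightly in both senses along a direction orthogonal to its vectors. Separation then yields a tight constraint outside their span, which is uncrossed as in [10].

Call a set *mixed* if it meets $T$, and *pure* otherwise. Let $\mathcal M$ consist of $V$ and the mixed members of $\mathcal L$. The *parts* of $S\in\mathcal M$ are the maximal mixed members properly contained in $S$, together with the nodes of $S\cap T$ lying in none of them. We call the latter *loose* nodes. If $S$ has $d(S)$ parts, then
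$$\sum_{S\in\mathcal M}(d(S)-1)=|T|-1.\tag{3}$$

Let $Z(S)$ be what remains of $S$ when its parts are removed. These sets partition $V-T$, and each pure member of $\mathcal L$ lies in one of them. Let $E(S)$ be the set of active edges with an end in $Z(S)$, and put
$$\tau(S)=|E(S)|-(\text{number of pure members of }\mathcal L\text{ inside }Z(S)).$$

Call an active edge *private* to a pure member $P$ if $P$ is the smallest member containing its end outside $T$. The private edges of $P$ have incidence vector $\chi(P)$ minus the vectors of its children. By linear independence, their total value is a positive integer, so there are at least two of them. In particular,
$$\tau(S)\ge\sum_{e\in E(S)}(1-x_e).$$

Let $m$ be the number of active edges with both ends in $T$, and let $\mu$ be the number of mixed members of $\mathcal L$. Since $|A|=|\mathcal L|$, we have $m+\sum_S\tau(S)=\mu$. Hence
$$\sum_{v\in T}D(v)\ \le\ 2m+\sum_{S\in\mathcal M}\tau(S)\ \le\sum_{S\in\mathcal M-\{V\}}(2-\tau(S)).\tag{4}$$

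The sets in the last sum are of three kinds. At most $|T|$ have a loose node. A set without a loose node is a *step* if it has one part, and a *branching* otherwise. By (3), there are at most $|T|-1$ branchings.

**Claim 4.5** *Let $S$ be a step with part $C$. Then $\tau(S)\ge1$. If equality holds, $E(S)$ forms a link with one end in $C$ and one outside $S$, whose pocket is a pure member inside $Z(S)$.*

**Proof:** The vector $\chi(S)-\chi(C)$ is $+1$ on the edges from $Z(S)$ to $V-S$, is $-1$ on those from $Z(S)$ to $C$, and is zero elsewhere. It is nonzero, so $\tau(S)\ge1$. Its product with $x$ is an integer, so $|E(S)|\ge2$.

Each pure member has at least two private edges. Thus $\tau(S)=1$ forces $Z(S)$ to contain exactly one pure member $P$, with $E(S)=A\cap\Gamma(P)=\{e,e'\}$ and $x_e+x_{e'}=1$. By linear independence, $e$ and $e'$ have opposite signs in $\chi(S)-\chi(C)$. So $x_e-x_{e'}$ is an integer, and both values are $\frac12$. □

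Call the links given by Claim 4.5 *basic*, and let $y$ be their number. Their pockets are disjoint. From (4),
$$\sum_{v\in T}D(v)\ \le\ 2|T|+y+\sum_{S\text{ branching}}(2-\tau(S)).\tag{5}$$

**Claim 4.6** *The right-hand side of (5) is at most $2|T|+2k(|T|-1)$.*

**Proof:** In the notation of Claim 4.5, the two edges of a basic link have incidence vectors $\frac12\big(\chi(P)\pm(\chi(S)-\chi(C))\big)$. The coefficient of the pocket is positive, which gives the following fact.

$(*)$ *No nonempty set of edges of basic links has its incidence vector in the span of the vectors of the mixed members.*

Call a mixed member $X$ *big* if $|X|\ge2$. It is then a tight set, so $x(A\cap\Gamma(X))\le k$. Every pocket lies inside or outside $X$. Hence each basic link whose ends are separated by $X$ has exactly one edge in $\Gamma(X)$. If there were $2k$ such links, their edges would make up all of $A\cap\Gamma(X)$, contrary to $(*)$. So there are at most $2k-1$.

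For $S\in\mathcal M$, let $y(S)$ count the basic links with ends in two different parts of $S$, so that $y=\sum_S y(S)$. One of these two parts contains the step that produced the link. That part is big and contains the pocket. Omit one part of $S$, choosing one that is not big if possible. Every counted link still has an end in a remaining big part, and so
$$y(S)\le(2k-1)(d(S)-1).$$

Charge $S$ with $y(S)$, plus $2-\tau(S)$ if it is a branching. By (3), it suffices to bound the charge by $2k(d(S)-1)$. The last inequality does this except for a branching with two parts $X,Y$ and $\tau(S)=0$. There we need $y(S)\le2k-2$.

We may assume $y(S)\ge1$, and hence that $X$ is big. Since $E(S)=\emptyset$, the active edges from $X$ to $V-S$ have incidence vector $\frac12(\chi(X)-\chi(Y)+\chi(S))$. Their total value is thus a positive multiple of $\frac12$. The active edges from $X$ to $Y$ therefore have total value at most $k-\frac12$. Their incidence vector is $\frac12(\chi(X)+\chi(Y)-\chi(S))$, so by $(*)$ they do not all belong to basic links. Each counted link contributes $\frac12$ to their value, which gives $y(S)\le2k-2$. □

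**Lemma 4.7** *While $A\ne\emptyset$, one of the four rules can be applied in polynomial time.*

**Proof:** Suppose Rules 1–3 do not apply. If $\gamma=2k+1$, then (2) contradicts (5) and Claim 4.6. If $\gamma=4$, then (2) and (5) give $5|T|\le4|T|-2+y$. So there are more basic links than nodes of $T$, and they contain a cycle. □

It remains to analyze the second phase.

**Lemma 4.8** *The output $H$ is an $f$-join.*

**Proof:** Let $x$ be the final vector of the first phase, and put $w(S)=x(\Gamma(S))-J(S)/2$. By Lemma 4.4, $w\ge f$. Form a graph $G'$ by moving the end $a_j$ of each discarded edge to $z_j$, and define $w'$ in the same way for $G'$. We show that
$$|H\cap\Gamma(S)|\ \ge\ w'(S)\ \ge\ f(S).$$

For the first inequality, consider the closed walk in $G'$ formed by the edges and jumps of $Q'_j$. Suppose it crosses $S$ by $\beta$ edges and $\iota$ jumps, so that $\beta+\iota$ is even. It contributes $(\beta-\iota)/2$ to $w'(S)$. All its edges except the discarded one lie in $H$, so it contributes at least $\max\{\beta-1,0\}$ to $|H\cap\Gamma(S)|$. This is at least $(\beta-\iota)/2$, because $\beta=1$ forces $\iota\ge1$.

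For the second inequality, call $S$ *splitting* if it separates some pair $a_j,z_j$. Apply Lemma 4.2 to the least such $j$. The earlier moves do not affect which links have their ends separated by $S$. Hence a splitting set separates the ends of at least $2k$ links, both in $G$ and in $G'$.

No pocket is splitting. Indeed, $P_i$ separates no jump, so every link whose ends it separates contributes $\frac12$ to $x(\Gamma(P_i))\le k$. Link $i$ contributes a further 1, so there are fewer than $2k$ such links. Consequently, in $G'$ each pocket is still tight, the ends of its own link are still outside it, and (F2) still holds.

Call a link of $G'$ *twisted* for $S$ if $S$ separates both its ends and its jump. An untwisted link contributes at least 0 to $w'(S)$, and contributes $\frac12$ if its ends are separated.

Suppose no link is twisted for $S$. If $S$ is splitting, then $w'(S)\ge k\ge f(S)$. Otherwise $w'(S)=w(S)\ge f(S)$.

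In general we use induction on the largest index $i$ of a twisted link. Complementing $S$ if necessary, we may assume that (1) holds in $G'$ with $P=P_i$. Since $J(P_i)=0$, we have $J(S)=J(S\cap P_i)+J(S\cup P_i)$. Therefore
$$(w'-f)(S)\ \ge\ (w'-f)(S\cap P_i)+(w'-f)(S\cup P_i).$$
Link $i$ is twisted for neither set on the right. By (F2), no later link is twisted for either of them. Both terms are nonnegative by induction. □

**Proof of Theorem 4.1:** Only the degree bound for $\gamma=4$ remains. Suppose $v$ is an end of $2h$ frozen links. All of them were frozen while $v\in T$.

Consider the moment when $v$ left $T$, or the end of the first phase if it never left. Its load was then at most $b(v)+4$, and these links contributed $h$. Every other edge of $H$ at $v$ was then active or fixed at 1. So there are at most $b(v)+4-h$ other edges.

Of the $2h$ links, $h$ enter $v$. A link leaving $v$ keeps its edge at $v$ only if $v$ is interior to its path, which happens at most $k$ times. The degree of $v$ in $H$ is thus at most
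$$(b(v)+4-h)+h+k=b(v)+k+4.\qquad\square$$

The dependence on $k$ cannot be improved relative to (LP2). The following example is a chain of copies of a construction of Lau and Singh [14].

**Proposition 4.9** *For every $k\ge1$ there are a graph and a proper function $f$ with maximum value $k$ such that (LP2) is feasible for $b\equiv2k$, but every $f$-join has a node of degree at least $3k$.*

**Proof:** Take hubs $h_0,\dots,h_{3k}$, and give each consecutive pair of hubs $2k$ common neighbors of degree two. Let $f(S)=k$ if $S$ separates two hubs, and $f(S)=1$ for every other nonempty proper subset. This function is proper, and $x\equiv\frac12$ is feasible.

Between consecutive hubs, an $f$-join needs both edges of $k$ common neighbors and at least one edge of each of the other $k$. The average degree of a hub is therefore at least $9k^2/(3k+1)>3k-1$. □

## 5 Conclusions

For 0/1 proper functions without costs, arbitrary matroid constraints at the nodes can be met within two edges, which is exactly the worst-case additive gap of (LP1). For requirements up to $k$ and ordinary degree bounds, the gap of (LP2) lies between $k$ and $k+4$.

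These gaps limit the relaxations, and stronger lower bounds might give better algorithms. The main question we leave open is whether degree $\Delta^*+1$ can be achieved for every 0/1 proper function, or even for Steiner forests. It would also be useful to combine either of our guarantees with a constant approximation of edge cost, and to handle matroid constraints when $k\ge2$.
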